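# Sequential Convex Programming without Stabilizability or Constraint Qualifications: Feasible Iterates and a Nearly Horizon-Free Bound on a Costate-Weighted KKT Gap

Claude

*Autonomous unpublished manuscript*

**When the dynamics are unstable and cannot be stabilized, sequential convex programming with exactly feasible iterates can take a number of steps exponential in the horizon $T$. This paper presents a variant, SCPz, that avoids this growth. It assumes Lipschitz stage Jacobians, convex costs and constraints, Lipschitz dependence on the state, and a strictly feasible start whose cost is within $\Delta$ of the infimum. Every iterate is feasible and lowers the cost. A Karush–Kuhn–Tucker (KKT) gap, weighted at each stage by that stage's costate, falls to $\epsilon^2$ within $O(n^3\log^3(2T)\,\Delta\epsilon^{-2})$ iterations, where $n$ is the state dimension. The bound needs no stabilizability, controllability, or constraint qualification. For fixed $n$ and unrestricted control dimension, the number of dynamics evaluations is optimal up to logarithmic factors. With any smaller power of the costate in the weight, every method needs exponentially many evaluations in the worst case.**

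## Nomenclature

| Symbol | Meaning |
|---|---|
| $c,\ c'$ | Defect in the dynamics, and its Jacobian |
| $f_k,\ \ell_k,\ g_k$ | Dynamics, cost, and constraint at stage $k$ |
| $J,\ \Delta$ | Total cost, and initial cost minus the infimum |
| $L,\ M$ | Lipschitz constants of the stage Jacobians and stage functions |
| $n,\ T,\ w$ | State dimension, horizon, and iteration index |
| $\mathcal S$ | Zonotope of candidate steps |
| $z_k$ | State and control at stage $k$ |
| $\eta_k$ | Defect allowance at stage $k$ |
| $\lambda_k$ | Costate of the $k$-th dynamics equation |
| $\chi_a$ | KKT gap with costate exponent $a$ |

## I. Introduction

An onboard planner may be interrupted at any time, so each trajectory it accepts should satisfy the nonlinear dynamics and the constraints. Foust, Chung, and Hadaegh [1] designed the method SCPn for this purpose. It tightens the constraints of each convex subproblem and then integrates the dynamics under the new controls, an operation called a rollout. Their main theorem (Theorem 3) asserts convergence to a KKT point when some iterate is feasible and the subproblem solutions are unique. It gives no rate, and the tightening can grow exponentially with the horizon. The assertion also needs repair, as Example 1 shows.

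Rigorous guarantees exist for other feasible methods. The moving balls method [2] converges on semialgebraic problems under the Mangasarian–Fromovitz constraint qualification (MFCQ) [3]. Bounds of order $\epsilon^{-2}$ hold under constraint qualifications [4, 5], and [5] obtains $\epsilon^{-7/4}$ with Lipschitz Hessians. Without a qualification, [6, 7] bound the work needed for approximate Fritz John points. To keep the dynamics exact, these methods must be applied after eliminating the states, and their Lipschitz constants can then be exponential in $T$.

Methods that retain the states [8, 9] generally satisfy the dynamics only approximately, and a rollout can amplify the remaining defect exponentially. Feedback during the rollout reduces this amplification [10, 11]. The polynomial horizon bounds of [12] assume stabilizability, and the horizon-uniform local rates of [13] assume controllability and second-order conditions.

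This paper shows that a feasible method can be nearly horizon-free with none of these regularity assumptions. Under Assumption 1, the iterates of SCPz satisfy

$$\sum_w\ \inf_\lambda\chi_1(z^{(w)},\lambda)=O\big(n^3\log^3(2T)\,\Delta\big)$$

with an absolute constant, where $\chi_1$ is the costate-weighted gap of Definition 1. To our knowledge, no earlier bound for exactly feasible iterates is even polynomial in $T$ at this generality.

Several ingredients come from earlier work. Superposing responses to individual disturbances is standard in robust predictive control [14, 15]. Treating bounds on the linearization error as decision variables appears in [16, 17]. The correction step is Robinson's form of Newton's method [18]. The new step is a proof that the convex subproblem captures a $1/O(n^3\log^3(2T))$ fraction of the gap. It rounds many dual costates into one, using the chain structure of time.

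Section II states the problem, and Section III describes the method. Section IV proves feasibility, the complexity bound, and convergence. Section V gives lower bounds, and Section VI concludes.

## II. Problem Statement

### A. Discrete-Time Optimal Control Problem

Let $z_k=(x_k,u_k)$ with $x_k\in\mathbb R^n$. The fixed initial state is substituted into the data, so $z_0=u_0$. At the last stage, $z_T=x_T$. Control dimensions are arbitrary, and unmarked norms are Euclidean.

**Problem 1 (Nonconvex Program).**

$$\underset{z}{\text{minimize}}\quad J(z)=\sum_{k=0}^T\ell_k(z_k)\quad\text{subject to}\tag{1}$$

$$c_k(z):=f_k(z_k)-x_{k+1}=0\quad(0\le k<T),\qquad g_k(z_k)\le0\quad(0\le k\le T).\tag{2}$$

Several constraints at one stage are represented by their maximum, so this includes Problem 2 of [1]. Write $Z_k=\{g_k\le0\}$ and $Z=\prod_kZ_k$.

**Assumption 1.**

1. The functions $\ell_k,g_k$ are finite and convex. Each $f_k$ is continuously differentiable, and its Jacobian is $L$-Lipschitz on $Z_k$, with $L>0$ known.
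2. Within distance 1 of $Z_k$, the functions $f_k,\ell_k,g_k$ are $M$-Lipschitz in $x_k$, with $M\ge1$.
3. A feasible $z^{(0)}$ is given with $\zeta:=\min\{1,\min_k(-g_k(z_k^{(0)}))\}>0$. Every feasible $z$ has $J(z)\ge J(z^{(0)})-\Delta$.

### B. Optimality Measure

**Definition 1 (KKT Gap).** For feasible $z$, costates $\lambda=(\lambda_0,\dots,\lambda_{T-1})$, and $a\in[0,1]$, set $\lambda_{-1}=\lambda_T=0$ and define

$$\chi_a(z,\lambda)=\max_{z+d\in Z}\Big\{J(z)-J(z+d)-\lambda^\top c'(z)d-\frac L2\sum_{k=0}^T(1+\|\lambda_k\|)^a\|d_k\|^2\Big\}.\tag{3}$$

The maximum separates into one nonnegative term per stage. It is zero exactly when $d=0$ minimizes $J(z+d)+\lambda^\top c'(z)d$ over $Z-z$. Since each $g_k$ has a strictly feasible point, this is the KKT condition with costate $\lambda$.

For affine $\ell_k$ and $g_k$, duality gives

$$\chi_a=\min_{\mu\ge0}\sum_k\left[\frac{\|\nabla_{z_k}\mathcal L\|^2}{2L(1+\|\lambda_k\|)^a}+\mu_k|g_k(z_k)|\right],\qquad\mathcal L=J+\lambda^\top c+\sum_k\mu_kg_k.\tag{4}$$

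Thus $\chi_0$ is the usual squared residual plus complementarity. The choice $a=1$ matches the curvature bound $L\|\lambda_k\|$ of the term $\lambda_k^\top f_k$. Hinder and Ye [6] use a similar square-root scaling with one global multiplier norm. In (3), a large costate relaxes the test only at its own stage.

## III. Convex Optimization over a Zonotope of Steps

### A. The Shrinking Trust Region

**Example 1 (SCPn Can Stop Short).** SCPn limits its $w$-th control step to $\beta^{w-1}\mathcal T_0$, where $0<\beta<1$. Take $T=1$, $x_1=u_0$, cost $u_0$, and $|u_0|\le U$ with $U>\mathcal T_0/(1-\beta)$. From $u_0=0$, every subproblem has a unique solution. The iterates converge to $-\mathcal T_0/(1-\beta)$, but the only KKT point is $-U$.

Theorem 3 of [1] therefore fails as stated, and the method has to change.

### B. The Convex Subproblem

Fix a feasible $z$. Index the $nT$ scalar dynamics equations by $j$. Let $k(j)$ be the stage of equation $j$, and let $e_j\in\mathbb R^{nT}$ be its coordinate vector. Define

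$$\mathcal D_k=\{d_k:\ g_k(z_k+d_k)\le g_k(z_k)/2\}.$$

The subproblem assigns two steps $d^{j+},d^{j-}$ to each equation. Moving between them changes the linearized defect of that equation only. The steps may alter controls both before and after stage $k(j)$.

**Problem 2 (Zonotope Program).** Over steps $d^{j\pm}$, weights $p_k^j\ge0$, and allowances $\eta_0,\dots,\eta_T$,

$$\text{minimize}\quad\sum_j\max\{\Phi^{j+},\Phi^{j-}\}+\sum_k\eta_k,\qquad\Phi^{j\pm}=\sum_kp_k^j\Big[\ell_k\big(z_k+d_k^{j\pm}/p_k^j\big)-\ell_k(z_k)\Big],\tag{5}$$

subject to, for all $j$ and $k$,

$$\tfrac12c'(z)\sum_j(d^{j+}+d^{j-})=0,\qquad\tfrac12c'(z)(d^{j+}-d^{j-})-\eta_{k(j)}e_j=0,\tag{6}$$

$$\sum_jp_k^j=1,\qquad d_k^{j\pm}\in p_k^j\mathcal D_k,\qquad5L\sum_{j,\pm}\frac{\|d_k^{j\pm}\|^2}{p_k^j}\le\eta_k.\tag{7}$$

Throughout, $0/0=0$, and a positive number divided by zero is $+\infty$. Hence $p_k^j=0$ forces $d_k^{j\pm}=0$, and the corresponding term of (5) is taken to be zero. The program is convex because it is built from perspectives of convex functions and sets.

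Denote its optimal value by $-\tau$. For an optimal solution, define

$$\sigma=\tau+\sum_k\eta_k,\qquad\mathcal S=\Big\{\sum_{j,\pm}\frac{1\pm\theta_j}2\,d^{j\pm}:\ \theta\in[-1,1]^{nT}\Big\}.$$

Steps and defects are measured by

$$\|d\|_\eta=\max_k\frac{\|d_k\|}{\sqrt{\eta_k}},\qquad|c|_\eta=\max_{k<T}\frac{\|c_k\|_\infty}{\eta_k}.$$

### C. Nonlinear Correction

**Problem 3 (Correction of $d^i\in\mathcal S$).** Minimize $\|d-d^i\|_\eta$ over $d\in\mathcal S$, subject to

$$A_i(d):=c(z+d^i)+c'(z+d^i)(d-d^i)=0.$$

The rollout $z^+$ of the controls in $z+d^i$ is accepted when

$$g_k(z_k^+)\le g_k(z_k)/4\ \text{ for all }k,\qquad J(z^+)\le J(z)-\sigma/2,\qquad\|z^+-z-d^i\|\le\sigma.\tag{8}$$

**Method 1 (SCPz).** For $w=0,1,\dots$:

1. Solve Problem 2 at $z=z^{(w)}$, obtaining $\tau_w$ and $\sigma_w$. Stop if $\tau_w=0$.
2. Let $d^0$ be the center of $\mathcal S$, given by $\theta=0$. Set $i=0$.
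3. Roll out the controls of $z+d^i$ to obtain $z^+$.
4. If (8) holds, set $z^{(w+1)}=z^+$ and begin the next iteration.
5. Otherwise let $d^{i+1}$ solve Problem 3, increase $i$, and return to step 3.

Any optimal solutions may be used. The only constant the method needs is $L$.

## IV. Convergence and Optimality of SCPz

Assumption 1 holds throughout this section. We first show that the predicted decrease is achieved by a feasible trajectory, and then compare that decrease with the KKT gap.

**Proposition 1 (Properties of the Zonotope).** *The objective (5) has compact sublevel sets on the set defined by (7). Problem 2 has a solution, and $\tau\ge0$. The image $c'(z)\mathcal S$ is the box $\mathcal B=\{c:|c|_\eta\le1\}$. Every $d\in\mathcal S$ satisfies*

$$d_k\in\mathcal D_k,\qquad5L\|d\|_\eta^2\le1,\qquad J(z+d)\le J(z)-\sigma.\tag{9}$$

*Proof.* Choose a subgradient of each $\ell_k$ at $z_k$, and let $G$ bound their norms. Each term of $\Phi^{j\pm}$ is at least $-G\|d_k^{j\pm}\|$. If $p_k^j\to0$ with $\eta$ bounded, then $d_k^{j\pm}\to0$. Hence (7) defines a closed set on which the objective is lower semicontinuous.

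By Cauchy–Schwarz, $\sum_j\|d_k^{j\pm}\|\le\sqrt{\eta_k/(5L)}$. The objective is therefore at least $\sum_k\big(\eta_k-G\sqrt{\eta_k/(5L)}\big)$, which proves compactness. Zero steps with $\eta=0$ are feasible, so a solution exists and $\tau\ge0$.

By (6), the point of $\mathcal S$ with parameter $\theta$ has $c'(z)d=\sum_j\theta_j\eta_{k(j)}e_j$. This identifies the image. Its block $d_k$ is a convex combination of the points $d_k^{j\pm}/p_k^j$, with weights $p_k^j(1\pm\theta_j)/2$. Jensen's inequality gives the first two claims of (9), and also

$$J(z+d)-J(z)\le\sum_j\max\{\Phi^{j+},\Phi^{j-}\}=-\sigma.\qquad\square$$

**Proposition 2 (Quadratic Convergence of the Correction).** *Every instance of Problem 3 generated from $d^0$ is solvable, and $\rho_i:=|c(z+d^i)|_\eta\le\frac12\,5^{-2^i}$. If the corrections are continued indefinitely, $z+d^i$ converges to a feasible trajectory of cost at most $J(z)-\sigma$.*

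*Proof.* For $d,d'\in\mathcal S\cup\{0\}$, Taylor's theorem at each stage gives

$$|c(z+d)-c(z+d')-c'(z+d')(d-d')|_\eta\le\tfrac L2\|d-d'\|_\eta^2.\tag{10}$$

If $\eta_k=0$, then $d_k=d'_k=0$ and the $k$-th remainder vanishes. Since $c(z)=0$ and $c'(z)d^0=0$, we have $\rho_0\le1/10$.

For $d\in\mathcal S$, apply (10) with $d'=d^i$ and with $d'=0$:

$$|A_i(d)-c'(z)d|_\eta\le\frac L2\cdot\frac{4+1}{5L}=\frac12.$$

Thus $\mathcal B\subseteq A_i(\mathcal S)+\frac12\mathcal B$. These sets are compact and convex, so comparing support functions yields $\frac12\mathcal B\subseteq A_i(\mathcal S)$.

If $\rho_i=0$, then $d^{i+1}=d^i$. Otherwise choose $d'\in\mathcal S$ with $A_i(d')=-c(z+d^i)/(2\rho_i)$. The point

$$d^i+\frac{2\rho_i}{1+2\rho_i}(d'-d^i)$$

is feasible for Problem 3. Hence $\|d^{i+1}-d^i\|_\eta\le4\rho_i/\sqrt{5L}$, and (10) gives $\rho_{i+1}\le\frac85\rho_i^2$. It follows that $2\rho_i\le5^{-2^i}$. The steps are summable, and the limit lies in $\mathcal S$, so (9) completes the proof. $\square$

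**Theorem 1 (Feasibility and Decreasing Cost).** *Every iterate satisfies the dynamics exactly and has $g_k(z_k^{(w)})\le-4^{-w}\zeta$. If $\tau_w>0$, iteration $w$ lowers the cost by at least $\sigma_w/2\ge\tau_w/2$. It uses at most $\lceil\log_2(w+H)\rceil$ corrections, where*

$$H=\ln\!\big[4\sqrt n\,TM^T(1+\Delta/\zeta)\big].$$

*Proof.* By induction and (8), it suffices to bound the number of corrections. Proposition 2 gives $\sigma\le\Delta$, and

$$\sum_k\|c_k(z+d^i)\|\le\sqrt n\,\sigma\rho_i.$$

Put $\varepsilon=M^{T-1}\sqrt n\,\sigma\rho_i$. If $2^i\ge w+H$, then $\rho_i\le\frac12\,4^{-w}e^{-H}$, so

$$M\varepsilon\le\min\{\sigma/(8T),\ 4^{-w}\zeta/8\}.$$

Let $\varepsilon_k$ be the distance between the states of $z^+$ and $z+d^i$ at stage $k$. While $\varepsilon_k\le1$, we have $\varepsilon_{k+1}\le M\varepsilon_k+\|c_k(z+d^i)\|$. Starting from $\varepsilon_0=0$, this gives $\varepsilon_k\le\varepsilon<1$ for all $k$.

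The rollout therefore changes each $g_k$ by at most $|g_k(z_k)|/8$. It changes both the cost and the trajectory by at most $\sigma/8$. Together with (9), this proves (8). $\square$

The dual of Problem 2 supplies a different costate sequence for each equation. The next proposition is used to combine them into one.

Call a set $\mathcal V$ of sequences $(v_0,\dots,v_{T-1})$ *closed under splicing* if, whenever $v,v'\in\mathcal V$ and $v_k=v'_k$, the sequence that follows $v$ through index $k$ and $v'$ afterward also belongs to $\mathcal V$. Set

$$h=1+\lceil\log_2T\rceil,\qquad\Gamma=2^{17}n^3h^3.$$

**Proposition 3 (A Random Sequence That Is Spread Out at Every Stage).** *Let $\mathcal V\subset(\mathbb R^q)^T$ be nonempty, compact, convex, symmetric about zero, and closed under splicing. There is a random $V\in\mathcal V$ with the following property. For every linear functional $\varphi$ that depends on a single block $v_k$ and does not vanish on $\mathcal V$, the variable $\varphi(V)$ has a density bounded by*

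$$6q^2h^2\big/\max_{\mathcal V}|\varphi|.$$

This is related to the plank problem [19], where avoiding $T$ slabs in a general symmetric body costs a factor of order $T$. The construction is modeled on Lévy's midpoint construction of Brownian motion.

*Proof.* Starting from $I_0=[0,T-1]$, split every integer interval of length at least two at its rounded midpoint. The two children $I_-,I_+$ share that midpoint.

*Interpolation.* For each interval $I$, project $\mathcal V$ onto its endpoint blocks. The image spans a space of dimension at most $2q$. Choose a basis of that space, from points of the image, with maximal absolute determinant. By Cramer's rule, every point of the image has coordinates in $[-1,1]$.

Lift the basis vectors to elements of $\mathcal V$. This defines a linear map $P_I$ on the span of $\mathcal V$. The sequence $P_Iv$ depends only on the endpoint blocks of $v$ and agrees with them. Moreover, $P_I\mathcal V\subseteq2q\mathcal V$.

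*Differences.* For a split interval $I$, let $Q_Iv$ equal $(P_{I_-}-P_I)v$ on $I_-$, equal $(P_{I_+}-P_I)v$ on $I_+$, and vanish outside $I$. The two pieces agree at the midpoint and vanish at the respective endpoints of $I$. Splicing them with each other and with zero shows that $Q_I\mathcal V\subseteq4q\mathcal V$. The map $Q_I$ depends on three blocks, so its rank is at most $3q$.

*Sampling.* For each map $Q$ among $P_{I_0}$ and the $Q_I$, draw $U_Q$ uniformly from $Q\mathcal V$, relative to its span and independently of the others. Set

$$V=\frac1{4qh}\sum_QU_Q.$$

Intervals of equal depth have disjoint interiors, so the sum of their samples lies in $4q\mathcal V$ by splicing. Counting $P_{I_0}$ separately, there are at most $h$ such groups. Hence $V\in\mathcal V$.

*Density.* Suppose $\varphi$ depends on block $k$. Follow intervals containing $k$ from $I_0$ to a leaf, where $k$ is an endpoint. Telescoping writes $v_k$ as a sum of at most $h$ terms $(Qv)_k$. Some $Q$ therefore has

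$$b:=\max_{Q\mathcal V}|\varphi|\ge\max_{\mathcal V}|\varphi|/h.$$

Let $r\le3q$ be the dimension of $Q\mathcal V$. Join any section $\{\varphi=\text{const}\}$ of this body to points where $\varphi=b$ and $\varphi=-b$. The two cones lie in the body, so comparing volumes bounds the density of $\varphi(U_Q)$ by $r/(2b)$. Dividing by $4qh$ multiplies this bound by $4qh$. Adding independent variables does not increase it. $\square$

**Theorem 2 (The Predicted Decrease Controls the Gap).** *Let $z$ be feasible, and let $-\tau$ be the value of Problem 2 at $z$. For every $t>\tau$ there is a costate $\lambda$ with $\chi_1(z,\lambda)\le\Gamma t$.*

*Proof.* *Step 1: Duality.* By Proposition 1, the optimal value is a proper, lower semicontinuous, convex function of the right-hand sides of (6). Thus there is no duality gap. Since $t>\tau$, there are multipliers $\bar\lambda$ and $\lambda^j$ for (6) whose Lagrangian is at least $-t$ on (7). Dual attainment is not needed.

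Write

$$\max\{\Phi^{j+},\Phi^{j-}\}=\max_{|s^j|\le1}\sum_\pm\frac{1\pm s^j}2\Phi^{j\pm}.$$

The minimax theorem over this compact cube gives fixed $s^j\in[-1,1]$ such that, everywhere on (7),

$$\frac12\sum_{j,\pm}\Big[(1\pm s^j)\Phi^{j\pm}+(\bar\lambda\pm\lambda^j)^\top c'(z)d^{j\pm}\Big]+\sum_k(1+b_k)\eta_k\ge-t.\tag{11}$$

Here $b_k=\sum_{j:k(j)=k}|e_j^\top\lambda^j|$, so $b_T=0$.

For $v=(s,\lambda)$, define

$$\psi_k(v,d_k)=s\,[\ell_k(z_k)-\ell_k(z_k+d_k)]-\lambda_k^\top\nabla f_k(z_k)d_k+\lambda_{k-1}^\top d_k^x,$$

where $d_k^x$ is the state part of $d_k$ and absent terms are zero. This is linear in $v$ and involves only $s,\lambda_{k-1},\lambda_k$. Put $\bar v=(1,\bar\lambda)$ and $v^j=(s^j,\lambda^j)$.

We may test (11) independently at each stage. At stage $k$, choose an index $j$, a sign, and $d_k\in\mathcal D_k$. Set $p_k^j=1$, assign $d_k$ to the step with that index and sign, set all other steps at that stage to zero, and take $\eta_k=5L\|d_k\|^2$. It follows that the numbers

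$$\gamma_k=\sup_{j,\ \pm,\ d_k\in\mathcal D_k}\Big\{\psi_k(\bar v\pm v^j,d_k)-10L(1+b_k)\|d_k\|^2\Big\}$$

satisfy

$$\gamma_k\ge0,\qquad\sum_k\gamma_k\le2t.\tag{12}$$

*Step 2: Rounding.* Let $\mathcal V$ consist of all $v=(s,\lambda)$ with $|s|\le1$, with $\|\lambda_k\|\le\max_j\|\lambda^j\|$ for all $k$, and with

$$\psi_k(\bar v\pm v,d_k)\le\gamma_k+10L(1+b_k)\|d_k\|^2$$

for both signs, all $k$, and all $d_k\in\mathcal D_k$. This set is compact, convex, and symmetric, and it contains every $v^j$.

Identify $v$ with the sequence of blocks $v_k=(s,\lambda_k)$. Each defining condition, including equality of successive copies of $s$, involves at most two consecutive blocks. Hence $\mathcal V$ is closed under splicing.

Take $V=(S,\Xi)$ from Proposition 3 with $q=n+1$, and set

$$\lambda=\frac{\bar\lambda+\Xi/2}{1+S/2}.$$

The denominator lies in $[\frac12,\frac32]$, and $V/2\in\mathcal V$. Therefore

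$$\psi_k((1,\lambda),d_k)\le2\gamma_k+20L(1+b_k)\|d_k\|^2\qquad(d_k\in\mathcal D_k).\tag{13}$$

Let $Y_k=b_k/\|\lambda_k\|$, with $Y_k=0$ when $b_k=0$. If $b_k>0$, some $j$ with $k(j)=k$ has $|e_j^\top\lambda^j|\ge b_k/n$. The density of $e_j^\top\Xi$ is then at most $6nq^2h^2/b_k$. The event $Y_k>y$ confines $e_j^\top\Xi$ to an interval of length $6b_k/y$. Since $q\le2n$,

$$\Pr(Y_k>y)\le B/y,\qquad B=144n^3h^2.$$

Consequently $\Pr(\max_kY_k>4TB)\le\frac14$, and

$$\mathbb E\min\{Y_k,4TB\}\le B(1+\ln4T)\le2.4\,Bh.$$

By (12) and Markov's inequality, $\sum_k\gamma_k\min\{Y_k,4TB\}$ exceeds $9.6\,Bht$ with probability at most $\frac12$. We can thus fix an outcome for which all $Y_k$ are finite and

$$\sum_k\gamma_kY_k\le9.6\,Bht.\tag{14}$$

*Step 3: Rescaling each stage.* Let $R_k=40(1+Y_k)$. If $z_k+d_k\in Z_k$, convexity gives $d_k/R_k\in\mathcal D_k$. The function $\psi_k((1,\lambda),\cdot)$ is concave and vanishes at zero. By (13),

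$$\psi_k((1,\lambda),d_k)\le R_k\,\psi_k((1,\lambda),d_k/R_k)\le2R_k\gamma_k+\frac L2\,\frac{1+b_k}{1+Y_k}\|d_k\|^2.$$

We have $1+b_k\le(1+Y_k)(1+\|\lambda_k\|)$. Summing over $k$ and using (12) and (14) gives

$$\chi_1(z,\lambda)\le80\sum_k\gamma_k(1+Y_k)\le(160+768Bh)\,t\le\Gamma t.\qquad\square$$

The main result now follows.

**Theorem 3 (Complexity of SCPz).** *Under Assumption 1, the iterates of Method 1 are feasible, their costs decrease, and*

$$\sum_w\inf_\lambda\chi_1(z^{(w)},\lambda)\le2\Gamma\Delta,\qquad\Gamma=2^{17}n^3\big(1+\lceil\log_2T\rceil\big)^3.\tag{15}$$

*For every $\epsilon>0$, some iterate with $w\le W:=\lfloor2\Gamma\Delta/\epsilon^2\rfloor$ passes the test $\tau_w<\epsilon^2/\Gamma$. Any iterate that passes has a costate with $\chi_1(z^{(w)},\lambda)\le\epsilon^2$. Reaching the first such iterate takes*

$$O\big((W+1)\log(W+H+1)\big)$$

*convex programs and the same order of evaluations of each $f_k$ and $\nabla f_k$. The implied constant is absolute.*

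*Proof.* Theorem 1 gives feasibility, descent, and $\sum_w\tau_w\le2\Delta$. Theorem 2 then gives (15). If $\tau_0,\dots,\tau_W$ were all at least $\epsilon^2/\Gamma$, their sum would exceed $2\Delta$. At an iterate that passes, apply Theorem 2 with $t=\epsilon^2/\Gamma$. The operation count follows from the correction bound in Theorem 1. $\square$

Both $\chi_1$ and the cost are sums over stages. If $\Delta=O(T)$, the mean gap per stage therefore reaches $\epsilon^2$ in $O(n^3\log^3(2T)\,\epsilon^{-2})$ iterations. The amplification factor $M^T$ affects only the number of corrections, through a double logarithm.

**Remark 1 (Regular Problems).** Let $\Lambda=\max_k\|\lambda_k\|$. Replacing $d$ by $d/(1+\Lambda)$ in (3) shows that $\chi_0\le(1+\Lambda)\chi_1$.

Suppose there are $r,G>0$ such that each defect $\pm re_j$ equals $c'(z)d$ for some $d$ with $z+d\in Z$, $\|d\|\le1$, and $J(z+d)\le J(z)+G$. Choose one with $-\lambda^\top c'(z)d\ge r\Lambda/\sqrt n$. Testing (3) at $\theta d$, where $\theta=\min\{1,r/(L\sqrt n)\}$, gives

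$$\Lambda\le1+2\sqrt n\,(G+\chi_1/\theta)/r.$$

When this condition holds at the returned trajectory, Theorem 3 also controls the unweighted gap, with no further factor of $T$.

**Remark 2 (Starting on the Boundary).** Propositions 1 and 2 and Theorem 2 do not use strict feasibility. If the limit of the corrections is taken as the next iterate, (15) holds from any feasible start, even with exact terminal constraints. The correction loop is then infinite in general.

Standard arguments, of the kind used in [3], now recover the conclusion sought in [1]. Here MFCQ at $z$ means that some $d$ has $c'(z)d=0$ and $g_k(z_k+d_k)<0$ for all $k$. A sequence that stops is regarded as constant afterward.

**Corollary 1 (Convergence to a KKT Point).** *Suppose also that the feasible set is compact. Every cluster point is a Fritz John point, and is a KKT point if MFCQ holds there. If MFCQ holds at every cluster point and the data are subanalytic (for example, semialgebraic or real analytic), the whole sequence converges.*

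*Proof.* By Theorem 2, choose $\lambda^{(w)}$ so that $\xi_w:=\chi_1(z^{(w)},\lambda^{(w)})\to0$, with $\xi_w\le2\Gamma\tau_w$ whenever $\tau_w>0$. Insert $d=y-z^{(w)}$ in (3), for $y\in Z$, and divide by $1+\|\lambda^{(w)}\|$. Pass to a subsequential limit at a cluster point $z^*$, and remove the quadratic term by convexity. This gives $(s,\lambda)\ne0$ with $s\ge0$ and

$$s\,[J(y)-J(z^*)]+\lambda^\top c'(z^*)(y-z^*)\ge0\qquad(y\in Z),$$

which is the Fritz John condition.

Suppose MFCQ holds and $s=0$. The affine function above then attains its minimum at an interior point of $Z$, so $c'(z^*)^\top\lambda=0$. Since $c'(z^*)$ is onto, $\lambda=0$, a contradiction. Thus $s>0$, and $z^*$ is a KKT point. The same argument shows that the costates are bounded if MFCQ holds at every cluster point.

For the last claim, assume the run is infinite. Write $J_w=J(z^{(w)})\downarrow J_*$ and $\delta_w=J_w-J_{w+1}$. By (8) and (9),

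$$\xi_w=O(\delta_w),\qquad\|z^{(w+1)}-z^{(w)}\|=O(\sqrt{\delta_w}).$$

Bounded costates, Taylor's theorem, and (3) give a constant $\kappa>0$ with

$$J(y)\ge J_w-\xi_w-\kappa\|y-z^{(w)}\|^2\qquad\text{for all feasible }y.$$

Let $\Psi$ be $J$ plus the indicator of the feasible set, and let $y_w$ minimize $\Psi+2\kappa\|\cdot-z^{(w)}\|^2$. Then $\kappa\|y_w-z^{(w)}\|^2\le\xi_w$. Hence $0\le J_w-J(y_w)\le2\xi_w$ and $\operatorname{dist}(0,\partial\Psi(y_w))=O(\sqrt{\xi_w})$.

The Łojasiewicz inequality for subanalytic functions that are continuous on a closed domain [20, Theorem 3.1], together with compactness, gives $\vartheta\in[\frac12,1)$ and $C>0$ such that

$$|\Psi(y)-J_*|^\vartheta\le C\operatorname{dist}(0,\partial\Psi(y))$$

whenever $\Psi(y)$ is near $J_*$. Therefore $(J_w-J_*)^\vartheta=O(\sqrt{\delta_w})$. By concavity,

$$\sqrt{\delta_w}=O\big((J_w-J_*)^{1-\vartheta}-(J_{w+1}-J_*)^{1-\vartheta}\big).$$

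The steps are summable, so the sequence converges. $\square$

## V. Worst-Case Results

The first result shows that the weighted measure alone does not account for Theorem 3. Inner convex approximations remain exponentially slow under the same measure.

**Example 2 (Inner Approximations).** Let the only control be $u_0=(y_1,y_2)$, and take

$$x_1=y_1+\tfrac12y_2^2,\qquad x_{k+1}=2x_k,\qquad|x_T|\le1,\qquad J=|y_2-2|.$$

Start at zero. Assumption 1 holds with $n=L=\zeta=1$ and $M=\Delta=2$.

If $|y_2|\le1$, then $\chi_1\ge1/12$ for every costate. When $|\lambda_0|\ge\frac12$, this follows by optimizing the $y_1$ component of $d$ in (3). Otherwise it follows by increasing $y_2$ by $\frac13$.

Feasibility means $|x_1|\le2^{1-T}$. If two controls and their midpoint are feasible, the second difference of $x_1$ gives $|y_2-y_2'|\le2^{(5-T)/2}$. Any method whose consecutive controls lie in a common convex set of feasible controls therefore needs at least $2^{(T-5)/2}$ iterations to reach $\chi_1<1/12$. This covers the tightening used in Theorem 2 of [1], and the methods of [2, 4] after state elimination. SCPz needs $O(\log^3(2T))$ iterations.

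The second result applies to all methods. It uses the following theorem of Carmon, Duchi, Hinder, and Sidford [21, Theorem 2 with $p=1$]. There is an absolute $\kappa_0>0$ such that, for all $\Delta',\delta>0$ and every randomized algorithm, some smooth $F$ has a 1-Lipschitz gradient, satisfies $F(0)-\inf F\le\Delta'$, and forces at least $\kappa_0\Delta'/\delta^2$ queries before a point with $\|\nabla F\|\le\delta$ has been queried with probability at least $\frac12$. A query returns the value and all derivatives, and the dimension of the domain grows with $\Delta'/\delta^2$.

**Theorem 4 (Sharpness of the Rate and the Weight).** *Let $a\in[0,1]$, $T\ge1$, $\Delta>0$, and $0<\epsilon^2\le1/200$. Consider any randomized method that learns the dynamics by evaluating them and their derivatives. There is an instance satisfying Assumption 1, with $n=L=\zeta=1$, $M=2$, and sufficiently large control dimension, on which the method needs*

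$$\Omega\big(2^{(1-a)T}\Delta\,\epsilon^{-2}\big)$$

*evaluations to return, with probability at least $\frac12$, a trajectory that has a costate with $\chi_a\le\epsilon^2$. The rollout of the output is counted, and the implied constant is absolute.*

*Proof.* Take $x_1=F(u_0)$, $x_{k+1}=2x_k$, $J=x_T$, and $g_k\equiv-1$. Start at $u_0=0$, and set $\Delta'=2^{1-T}\Delta$.

Suppose $\chi_a\le\epsilon^2$. By (4),

$$|1-\lambda_{T-1}|\le0.1,\qquad|2\lambda_k-\lambda_{k-1}|\le0.1\sqrt{1+|\lambda_k|}\quad(1\le k<T).$$

If $\lambda_k\ge0.9$, then

$$\lambda_{k-1}\ge2\lambda_k-0.15\sqrt{\lambda_k}\ge\big(\sqrt{2\lambda_k}-0.1\big)^2,$$

so $\sqrt{\lambda_{k-1}}-\frac14\ge\sqrt2\,\big(\sqrt{\lambda_k}-\frac14\big)$. Backward induction gives $\lambda_0\ge\max\{0.9,2^{T-3}\}$. The stage-zero term of (4) now implies

$$\|\nabla F(u_0)\|^2\le\frac{2\epsilon^2(1+\lambda_0)^a}{\lambda_0^2}\le384\,\epsilon^2\,2^{(a-2)T}=:\delta^2.$$

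Only evaluations of $f_0$ reveal information about $F$. The cited bound $\kappa_0\Delta'/\delta^2$ gives the claim. $\square$

For $a=1$ and fixed $n$, this matches Theorem 3 up to logarithmic factors. For every $a<1$, including the unweighted case, it rules out a bound that is polynomial in $T$ and independent of the control dimension.

## VI. Conclusion

Under Assumption 1, SCPz keeps every iterate feasible, decreases the cost, and reduces the costate-weighted KKT gap with only polylogarithmic overhead in the horizon. This requires no stabilizability or constraint qualification. Among bounds independent of the control dimension, the costate exponent is sharp, and the evaluation count is nearly optimal for fixed state dimension. Convergence of the whole sequence to a KKT point follows under compactness, MFCQ, and subanalytic data.

The bounds count convex programs and dynamics evaluations in exact arithmetic. Problem 2 has $O(nT^2)$ stage-sized blocks, unstable rollouts may require high precision, and the constants have not been optimized. No numerical performance is claimed. It remains open whether the factor $n^3\log^3(2T)$ can be removed, and whether a subproblem of size nearly linear in $T$ can give the same guarantee.
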